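# Asymptotically Optimal Recovery of State-Feedback Trajectories for Nonlinear Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely output feedback can reproduce the trajectories of a bounded Lipschitz state feedback. The plant is an exactly known system of order $n\ge2$ in normal form, with bounded Lipschitz nonlinearities and a noise-free output. For a high-gain observer with small parameter $\epsilon$, we express the effect of estimation as a displacement of the initial state. This displacement has an explicit $O(\epsilon\ln(1/\epsilon))$ bound that needs neither a finite horizon nor stability, and the logarithm cannot be removed in general. We then optimise over all causal controllers of incremental gain at most $G$. If the initial states form a convex body on which the feedback is strictly unsaturated, the least worst-case distance between trajectories is $(c_*+o(1))G^{-1/(n-1)}$ as $G\to\infty$. We identify $c_*$, which is the same for every finite or infinite horizon. The controllers approaching this value make the two trajectories coincide after a short transient. On any compact set of strictly unsaturated states in the interior of the safe set, the safety-invariant set is therefore recovered exactly at finite gain.

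## I. Introduction

Safety certificates are usually computed for a controller that reads the whole state, while the implemented controller reads only an output. To transfer the certificate, one needs to know how far apart the two closed loops can drift. Every overestimate of this distance removes initial states from the set that can be declared safe.

For systems in normal form, the standard implementation combines a saturated feedback with a high-gain observer (HGO) [2], [3]. State-feedback trajectories are recovered as the observer parameter $\epsilon$ tends to zero, uniformly in time under stability hypotheses [4], [5], and approximately under measurement noise [6]. Peaking-free [7] and finite-time [8] observers improve the transient of the estimate.

Lesser and Abate [1], whose work is the closest to ours, made this recovery quantitative and applied it to verification. Their Theorem 1 bounds the distance between trajectories by a term of order $\epsilon\ln(1/\epsilon)$ times a factor exponential in the horizon. Their infinite-horizon safety result requires a stabilising feedback. More recent work tightens barrier conditions using estimation error bounds [9], [10], lifts barrier certificates through singular perturbations [11], or bounds trajectory deviations for two-time-scale safety filters [12]. These results give sufficient conditions and upper bounds. We know of none that finds the least distance achievable at a given controller gain.

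*Our contributions are a) a bound for the controller of [1] that holds for all time without stability (Theorem 1), with its leading term for saturated linearising laws (Theorem 2); b) the least worst-case distance over all controllers of large given gain, including its constant, for a convex body of strictly unsaturated initial states (Theorem 3); and c) the resulting guarantees for safety-invariant sets (Theorem 4).* At the gain used by the HGO, b) replaces $\epsilon\ln(1/\epsilon)$ by an error that is $O(\epsilon)$ for a time $O(\epsilon)$ and zero afterwards. The controller in b) stores the output history, and we do not give a finite-dimensional realisation.

Several tools are borrowed. Theorem 1 uses the ideas of nonlinear variation of constants [13] and asymptotic phase [14]. Steering back to the ideal response is the principle of model recovery anti-windup [15]. Our controller is a McShane extension [16], and the averaging in our lower bound follows the Hunt–Stein argument from statistics [17].

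## II. Background

### A. Systems in Normal Form

Let $E_1,\dots,E_n$ be the standard basis of $\mathbb R^n$, with $n\ge2$, and let $\|\cdot\|$ be the Euclidean norm. The plant is
$$\dot x=Ax+Bf(x,u),\qquad f(x,u)=b(x)+a(x)u,\qquad y=x_1, \tag{1}$$
where $Ax=(x_2,\dots,x_n,0)^T$, $B=E_n$ and $u\in\mathcal U=[-u_{\max},u_{\max}]$.

**Assumption 1.** The functions $a$ and $b$ are bounded and Lipschitz on $\mathbb R^n$, with $0<a_0\le a\le\bar a$. The state feedback $g(t,x)\in\mathcal U$ is $\gamma$-Lipschitz in $x$, measurable in $t$, and continuous in $t$ at $t=0$. □

Locally Lipschitz $a$ and $b$, as in [1], can be restricted to the compact safe set and then extended to functions of this kind. The observer uses the extension, and the plant is unaffected while it remains safe. Our main example is the saturated linearising law
$$g(t,x)=\operatorname{sat}\left(\frac{-b(x)+Kx+v(t)}{a(x)}\right). \tag{2}$$
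Here $\operatorname{sat}$ is the projection onto $\mathcal U$, and $v$ is measurable and continuous at $0$. This law is Lipschitz in $x$, because clipping its numerator at $\pm\bar au_{\max}$ does not change it.

Write $g_0=g(0,\cdot)$. Let $M$ be a Lipschitz constant of $f(\cdot,u)$ for all $u\in\mathcal U$. Let $L$ be one for $F(t,x)=Ax+Bf(x,g(t,x))$, for instance $L=1+M+\bar a\gamma$. We denote by $\varphi_t$ the flow of $F$ from time $0$ to time $t$. Both $\varphi_t$ and its inverse are $e^{Lt}$-Lipschitz. The state-feedback trajectory is $\bar x(t)=\varphi_t(x(0))$.

### B. High-Gain Observers

The controller studied in [1] is
$$\dot{\hat x}=A\hat x+Bf(\hat x,u)+H(\epsilon)(y-\hat x_1),\qquad u=g(t,\hat x), \tag{3}$$
with $H_i(\epsilon)=\alpha_i/\epsilon^i$. The matrix $\Lambda=A-\alpha E_1^T$, whose characteristic polynomial is $s^n+\alpha_1s^{n-1}+\dots+\alpha_n$, is Hurwitz. With $D=\operatorname{diag}(\epsilon^{n-1},\dots,\epsilon,1)$, the scaled error $\eta=D^{-1}(x-\hat x)$ obeys
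$$\epsilon\dot\eta=\Lambda\eta+\epsilon B\,[f(x,u)-f(\hat x,u)]. \tag{4}$$
We fix $\kappa\ge1$ and $\mu>0$ such that $\|e^{\Lambda s}\|\le\kappa e^{-\mu s}$ for $s\ge0$.

### C. Safety and Gain Under Output Feedback

**Definition 1.** Given a compact set $\mathcal X_{\rm safe}$ and $T\in(0,\infty]$, the safety-invariant set $\Delta_T$ consists of the initial states whose state-feedback trajectories stay in $\mathcal X_{\rm safe}$ up to time $T$. The corresponding set for an output feedback controller is $\tilde\Delta_T$. □

An ideal differentiator would recover $x$ from $y$ instantly. A meaningful comparison of controllers must therefore limit their sensitivity to the output. Write $\|y\|_t=\max_{0\le r\le t}|y(r)|$.

**Definition 2.** A controller of gain at most $G$ is a map $\mathcal K$ from continuous signals $y$ to measurable $\mathcal U$-valued inputs such that
$$|\mathcal K[y](t)-\mathcal K[\tilde y](t)|\le G\,\|y-\tilde y\|_t$$
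for all $y$, $\tilde y$ and $t\ge0$. □

Such a controller is causal, and may be nonlinear, time-varying and infinite-dimensional. By Picard iteration and Gronwall's inequality, its closed loop has a unique global solution, which depends continuously on $x(0)$. For a nonempty compact set $\mathcal X_0$ of initial states, put
$$\xi_*(G,T)=\inf_{\mathcal K}\ \sup_{x(0)\in\mathcal X_0}\ \sup_{0\le t\le T}\|x(t)-\bar x(t)\|,$$
where the infimum is over controllers of gain at most $G$.

**Problem 1.** For the plant (1),

1. compare the trajectories of (3) with those of state feedback on an unlimited horizon;
2. find $\xi_*(G,T)$ for large $G$;
3. relate $\tilde\Delta_T$ to $\Delta_T$ in both cases. □

## III. Main Results

### A. Convergence of Trajectories Under a High-Gain Observer

The distance between $x(t)$ and $\bar x(t)$ mixes the error caused by the observer with its later amplification by the flow. We isolate the first effect through
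$$p(t)=\varphi_t^{-1}(x(t)),$$
the initial state from which state feedback would reach $x(t)$.

**Theorem 1.** Consider (1) and (3) under Assumption 1. Suppose that $0<\epsilon\le1$, that $\omega:=\mu/\epsilon-\kappa M>L$, and that $\|\eta(0)\|\le\bar\eta$. Set
$$\tau=\frac1\omega\ln\max\left\{1,\frac{\gamma\kappa\bar\eta}{2u_{\max}}\right\},\qquad \rho=2\bar au_{\max}e^{L\tau}\left(\tau+\frac1{\omega-L}\right). \tag{5}$$
Then $\|p(t)-x(0)\|\le\rho$ for all $t\ge0$. Moreover, $p(t)$ has a limit $p_\infty$, and
$$\|x(t)-\varphi_t(p_\infty)\|\le\frac{2\bar au_{\max}}{\omega-L}\,e^{-\omega(t-\tau)}\qquad\text{for }t\ge\tau. \tag{6}$$
□

If $\|x(0)-\hat x(0)\|\le k$, we may take $\bar\eta=k\epsilon^{1-n}$, and then $\rho=O(\epsilon\ln(1/\epsilon))$. In particular $\|x(t)-\bar x(t)\|\le\rho e^{Lt}$, which yields Theorem 1 of [1]. The convergence is uniform on $[0,\infty)$ whenever $\bar x$ is Lyapunov stable, even if it is not attractive.

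*Proof.* Since $\epsilon\le1$, the bracket in (4) is bounded by $M\|\eta\|$. Variation of constants and Gronwall's inequality give
$$\|\eta(t)\|\le\kappa\bar\eta e^{-\omega t}. \tag{7}$$
The plant satisfies $\dot x=F(t,x)+Bd$, where $d=a(x)[g(t,\hat x)-g(t,x)]$. Both $2\bar au_{\max}$ and $\bar a\gamma\|\eta\|$ bound $|d|$, so
$$|d(t)|\le2\bar au_{\max}\min\{1,e^{-\omega(t-\tau)}\}. \tag{8}$$
The curves $r\mapsto x(r)$ and $r\mapsto\varphi_r(p(t))$ meet at $r=t$. Gronwall's inequality, applied backwards from that time, gives
$$\|x(s)-\varphi_s(p(t))\|\le\int_s^te^{L(r-s)}|d(r)|\,dr\qquad(0\le s\le t). \tag{9}$$
Applying $\varphi_s^{-1}$, we obtain
$$\|p(s)-p(t)\|\le\int_s^te^{Lr}|d(r)|\,dr. \tag{10}$$
By (8), the last integral over $[0,\infty)$ is at most $\rho$. This proves the bound on $p$ and its convergence. Letting $t\to\infty$ in (9) and using (8) gives (6). ∎

For the law (2), the leading term of the displacement can be computed for every Hurwitz polynomial. Let $-\lambda$ be the largest real part of an eigenvalue of $\Lambda$.

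**Theorem 2.** Let Assumption 1 hold, with $g$ given by (2) and $KB\ne0$. Fix $x(0)$ and $\hat x(0)$, and suppose that the first coordinate in which they differ has index $j<n$. Put
$$Q(s)=-KB\,(x_j(0)-\hat x_j(0))\,B^Te^{\Lambda s}E_j .$$
Then $\sigma=\lim_{S\to\infty}S^{-1}\int_0^S\operatorname{sign}Q(s)\,ds$ exists. With
$$\ell=\frac{n-j}{\lambda}\,\epsilon\ln\frac1\epsilon,\qquad d_0=a(x(0))\,[\sigma u_{\max}-g_0(x(0))],$$
we have, uniformly in $t\ge0$ as $\epsilon\to0$,
$$p(t)=x(0)+d_0\min\{t,\ell\}B+o(\ell). \tag{11}$$
□

To leading order, the observer thus applies the constant input $\sigma u_{\max}$ for a time $\ell$. If the only eigenvalue with real part $-\lambda$ is real, then $\sigma=\pm1$. If these eigenvalues form a single complex pair, then $\sigma=0$.

*Proof.* *1) The dominant modes.* Let $m$ be the largest multiplicity of an eigenvalue with real part $-\lambda$. For $s\ge1$,
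$$e^{\Lambda s}=s^{m-1}e^{-\lambda s}[W(s)+O(1/s)],$$
where $W$ is a matrix of trigonometric polynomials. Hence $Q(s)=s^{m-1}e^{-\lambda s}[P(s)+O(1/s)]$ for a real trigonometric polynomial $P$.

We claim that $P\not\equiv0$. A left eigenvector of $\Lambda$ for the eigenvalue $\lambda'\neq0$ is proportional to $((\lambda')^{n-1},\dots,\lambda',1)$, so it has no zero entry. If a right eigenvector had last entry zero, the last row of $\Lambda$ would force its first entry to vanish, and the other rows would force all entries to vanish. By the eigenvector test, $(\Lambda,E_j,B^T)$ is a minimal realisation. Every eigenvalue therefore occurs in $Q$ with its full multiplicity, which proves the claim.

Now $P$ is the restriction of a nonzero trigonometric polynomial on a torus to a linear flow with rationally independent frequencies. This flow is equidistributed by the Kronecker–Weyl theorem, and the zero set of the polynomial has measure zero. Consequently $\operatorname{sign}P$ has a mean value, and the upper density of $\{s:|P(s)|\le\delta\}$ tends to zero with $\delta$. Outside this set, $Q$ and $P$ have the same sign for large $s$. Thus $\sigma$ exists and equals the mean of $\operatorname{sign}P$.

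*2) The input before time $\ell$.* Since $f$ is bounded, (4) gives $\eta(\epsilon s)=e^{\Lambda s}\eta(0)+O(\epsilon)$ uniformly in $s$. Also
$$\eta(0)=\epsilon^{j-n}[(x_j(0)-\hat x_j(0))E_j+O(\epsilon)],\qquad KD=(KB)B^T+O(\epsilon).$$
Put $S=\ell/\epsilon$, so that $\epsilon^{j-n}=e^{\lambda S}$. For $1\le s\le S$ it follows that
$$K\hat x(\epsilon s)=s^{m-1}e^{\lambda(S-s)}[P(s)+O(1/s)+O(\epsilon)]+O(1).$$
Fix $\delta\in(0,1/2)$, and consider those $s\in[\delta S,(1-\delta)S]$ with $|P(s)|>\delta$. As $\epsilon\to0$, the modulus of $K\hat x(\epsilon s)$ tends to infinity uniformly on this set, and its sign is that of $P(s)$. By (2), $u(\epsilon s)=u_{\max}\operatorname{sign}P(s)$ there. Letting $\epsilon\to0$ and then $\delta\to0$ gives
$$\sup_{t\le\ell}\left|\int_0^t(u(r)-\sigma u_{\max})\,dr\right|=o(\ell).$$

For $r\le t\le\ell$, (9) gives $\|x(r)-\varphi_r(p(t))\|=O(\ell)$. Subtracting the integral equations of these two curves yields
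$$p(t)-x(0)=B\int_0^td(r)\,dr+O(\ell^2).$$
On $[0,\ell]$ we have $d=a(x(0))[u-g_0(x(0))]+o(1)$. This proves (11) for $t\le\ell$.

*3) The remainder.* Apply (8) with $\mu=\lambda/(1+\delta)$, a corresponding $\kappa$, and $\bar\eta=\|\eta(0)\|$. Then $\tau=(1+\delta+o(1))\ell$, and (10) gives
$$\sup_{t\ge\ell}\|p(t)-p(\ell)\|\le(2\bar au_{\max}\delta+o(1))\,\ell.$$
Since $\delta$ is arbitrary, (11) follows. ∎

**Corollary 1.** In the setting of Theorem 2, let $A_K=A+BK$. Suppose that $d_0\ne0$ and that $|g(t,\bar x(t))|\le u_{\max}-u_0$ up to time $T$, for some $u_0>0$.

1. If $T<\infty$, or if $e^{A_Kt}$ is bounded on $t\ge0$, then uniformly up to time $T$,
$$x(t)-\bar x(t)=d_0\min\{t,\ell\}\,e^{A_Kt}B+o(\ell).$$
2. If $T=\infty$ and $e^{A_Kt}$ is unbounded, then $\liminf_{\epsilon\to0}\sup_t\|x(t)-\bar x(t)\|\ge u_0/\gamma$. □

*Proof.* The law (2) is unsaturated within distance $u_0/\gamma$ of $\bar x(t)$. Hence $\varphi_t(z)-\bar x(t)=e^{A_Kt}(z-x(0))$ until the right side first has norm $u_0/\gamma$. Together with (11), this proves the first statement.

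In the second case, the vectors with bounded orbit under $e^{A_Kt}$ form a proper $A_K$-invariant subspace. It does not contain $B$, because $(A_K,B)$ is controllable. By (11), it does not contain $p_\infty-x(0)$ for small $\epsilon$. Thus $\|\varphi_t(p_\infty)-\bar x(t)\|$ reaches $u_0/\gamma$. The time at which it does so tends to infinity, since $p_\infty\to x(0)$. At that time the error in (6) is $O(\epsilon)$. ∎

For the controller (3), no better analysis can therefore remove the logarithm, or make the distance small for all time without some stability. Both limitations disappear when the controller is changed.

### B. The Least Distance at a Given Gain

A *fibre* is a nonempty intersection $I$ of $\mathcal X_0$ with a line parallel to $B$. The states in a fibre differ only in $x_n$, and are the last to be distinguished by the output. Let
$$\chi=2^{2n-3}(n-1)!\,.$$
A *profile* on $I$ is a function $w:[0,\infty)\times I\to\mathcal U$, measurable in $s$, such that $w(s,\cdot)$ is Lipschitz with constant $s^{n-1}/\chi$. Define
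$$c(I)=\inf_w\ \sup_{s\ge0,\ z\in I}\ a(z)\left|\int_0^s(w(r,z)-g_0(z))\,dr\right|,\qquad c_*=\sup_Ic(I). \tag{12}$$
Each $c(I)$ is the value of a convex problem, which Lemma 1 below solves in the affine case. The choice $w=g_0$ is allowed for $s\ge S_0:=(\chi\gamma)^{1/(n-1)}$. Taking $w=0$ before that time shows that $c_*\le\bar au_{\max}S_0$.

**Theorem 3.** Let Assumption 1 hold, let $\mathcal X_0$ be compact, and write $h=G^{-1/(n-1)}$.

1. Suppose that $|g_0|<u_{\max}$ on $\mathcal X_0$, and let $c>c_*$. There is a constant $\Theta$ such that, for every sufficiently large $G$, some controller of gain at most $G$ achieves
$$\|x(t)-\bar x(t)\|\le ch\quad(0\le t\le\Theta h),\qquad x(t)=\bar x(t)\quad(t\ge\Theta h)$$
for all $x(0)\in\mathcal X_0$.
2. Suppose that $\mathcal X_0$ is convex with nonempty interior. Then $\liminf_{G\to\infty}\xi_*(G,T)/h\ge c_*$ for every $T\in(0,\infty]$.

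Under both hypotheses,
$$\lim_{G\to\infty}G^{1/(n-1)}\,\xi_*(G,T)=c_*\qquad\text{for every }T\in(0,\infty].$$
□

The proof uses two preliminary facts. For $z\in\mathbb R^n$, write $z'=(z_1,\dots,z_{n-1})$ and $q_z(t)=\sum_iz_it^{i-1}/(i-1)!$. There is a constant $C_0$, depending only on $n$, such that for all $t>0$,
$$\sum_{i=1}^nt^{i-1}|z_i|\le C_0\|q_z\|_t,\qquad t^{n-1}|z_n|\le\chi\|q_z\|_t. \tag{13}$$
The first inequality is equivalence of norms after rescaling time. The second is Chebyshev's theorem [18]: the least uniform norm on $[0,t]$ of a monic polynomial of degree $n-1$ is $t^{n-1}/2^{2n-3}$. For given $z_n$ and $t\le1$, equality in the second is attained by some $z'$. The first then shows that $\|z'\|=O(t|z_n|)$.

Next, let $x$ start at $z\in\mathcal X_0$ under any input with values in $\mathcal U$, and put $\zeta=x-\bar x$. On $[0,Sh]$, with $S$ fixed, we have $\dot\zeta_n=a(z)(u-g_0(z))+o(1)$ and $\zeta_i=O(h^2)$ for $i<n$. Therefore
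$$\zeta(hs)=h\,a(z)B\int_0^s(u(hr)-g_0(z))\,dr+o(h), \tag{14}$$
uniformly in $s\le S$, in $z$ and in the input.

*Proof of part 1.* We assign an input $u_z$ to each initial state $z\in\mathcal X_0$, and then show that one controller generates all these inputs. The parameters $S$, $\delta$, $N$ are fixed in that order, after which $h$ is taken small.

*1) Choice of $S$.* The input that produces $\dot\zeta_n=\nu$ is
$$\Psi(t,\bar x,\zeta,\nu)=\frac{f(\bar x,g(t,\bar x))+\nu-b(\bar x+\zeta)}{a(\bar x+\zeta)}.$$
For $|\nu|\le1$ it is Lipschitz in $(\bar x,\zeta,\nu)$, uniformly in $t$. Choose $C_1\ge\gamma$ such that $\Psi$ is $C_1$-Lipschitz in $z$ whenever these three arguments are $2$-Lipschitz functions of $z$ and $|\nu|\le1$. Fix $S\ge1$ with
$$S^{n-1}\ge2C_0C_1. \tag{15}$$

*2) Joining the profiles.* Let $0<\delta<1$. For a function $w(s,z)$, define its cost at $z$ by
$$J(w,z)=\sup_{s\le S}\,a(z)\left|\int_0^s(w(r,z)-g_0(z))\,dr\right|.$$
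For each $\theta$ in the projection $\{z':z\in\mathcal X_0\}$, choose a profile $w_\theta$ whose cost is below $c_*+\delta$ on the fibre over $\theta$. Regard it as a function of $(s,z_n)$. Extend it to all $z_n\in\mathbb R$, linearly across gaps in the fibre and by constants beyond its ends. This preserves its range and its Lipschitz constants.

The function $J(w_\theta,\cdot)$ is continuous. By compactness, it is below $c_*+\delta$ at all $z\in\mathcal X_0$ with $z'$ in some neighbourhood of $\theta$. Take a finite Lipschitz partition of unity $\{\pi_k\}$ on the projection, subordinate to these neighbourhoods. Set $w=0$ for $s<\delta$, and
$$w(s,z)=(1-\delta)\sum_k\pi_k(z')\,w_{\theta_k}(s,z_n)\qquad(s\ge\delta).$$
Since $J$ is convex in $w$, for $z,\tilde z\in\mathcal X_0$ we have
$$J(w,z)\le c_*+C_2\delta,\qquad C_2=1+\bar au_{\max}(S+1), \tag{16}$$
$$|w(s,z)-w(s,\tilde z)|\le(1-\delta)\frac{s^{n-1}}\chi|z_n-\tilde z_n|+C_\delta\|z'-\tilde z'\|, \tag{17}$$
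for some constant $C_\delta$. We fix $\delta$ so that $c_*+(C_2+2)\delta\le c$.

*3) The family of trajectories.* On $[0,Sh)$ put $u_z(t)=w(t/h,z)$. Let $x_z$ be the resulting trajectory, $\bar x_z(t)=\varphi_t(z)$, and $\zeta=x_z-\bar x_z$. By Taylor's formula, the numbers $Z_i(z)=\zeta_i(Sh)/h^{n-i+1}$ satisfy
$$Z_i(z)=\int_0^S\frac{(S-s)^{n-i}}{(n-i)!}\,\dot\zeta_n(hs)\,ds.$$
Here $\dot\zeta_n=f(x_z,u_z)-f(\bar x_z,g(t,\bar x_z))$ is bounded. By (17) and Gronwall's inequality, it is also Lipschitz in $z$. Hence the $Z_i$ are bounded and Lipschitz, uniformly in $h\le1$.

Choose smooth functions $\psi_1,\dots,\psi_n$ on $[0,\infty)$ that vanish on $[1,\infty)$, with $\psi_i^{(k-1)}(0)$ equal to $1$ for $k=i$ and to $0$ for the other $k\le n$. We can also arrange that $|\psi_n^{(n-1)}|\le1$. To see this, take a smooth $[0,1]$-valued function that equals $1$ at $0$ and is supported in $[0,r_0]$, with $r_0<1/2$. Integrate it $n-1$ times from $0$, and multiply by a fixed cutoff that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The $(n-1)$-th derivative of the product lies in $[0,1]$ on $[0,1/2]$ and is $O(r_0)$ elsewhere, so a small $r_0$ suffices.

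For $t\ge Sh$, prescribe the deviation by
$$\zeta_k(t)=h^{n-k+1}\sum_{i=1}^nZ_i(z)\,N^{i-k}\,\psi_i^{(k-1)}\!\left(\frac{t-Sh}{Nh}\right),\qquad k=1,\dots,n. \tag{18}$$
This matches $\zeta(Sh)$ and satisfies $\dot\zeta_k=\zeta_{k+1}$ for $k<n$. Thus $x_z=\bar x_z+\zeta$ solves (1) with input $u_z=\Psi(t,\bar x_z,\zeta,\dot\zeta_n)$. From time $(S+N)h$ on, $x_z=\bar x_z$ and $u_z=g(t,\bar x_z)$.

Let $u_0=u_{\max}-\max_{\mathcal X_0}|g_0|>0$. By (18), both $\dot\zeta_n$ and its Lipschitz constant in $z$ are $O(1/N)$, and $|\zeta_n(t)|\le|\zeta_n(Sh)|+O(h/N)$. Fix $N$, independently of $h$, so that for $t\ge Sh$ the function $\dot\zeta_n$ is $1$-Lipschitz in $z$ and
$$|\dot\zeta_n|\le\min\{1,a_0u_0/2\},\qquad|\zeta_n(t)|\le|\zeta_n(Sh)|+\delta h.$$

On $[Sh,(2S+N)h]$ we then have $|u_z-g_0(z)|\le u_0/2+o(1)$. So for small $h$ the input lies in $\mathcal U$ at all times. On the same interval $\bar x_z$ and $\zeta$ are $2$-Lipschitz in $z$ for small $h$, so $u_z$ is $C_1$-Lipschitz in $z$. Finally, $\zeta_k=O(h^2)$ for $k<n$. By (14) and (16), for small $h$,
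$$\sup_{t\ge0}\|x_z(t)-\bar x_z(t)\|\le(c_*+C_2\delta+\delta+o(1))\,h\le ch.$$

*4) The inputs are Lipschitz in the outputs.* Let $y_z$ be the first coordinate of $x_z$. We claim that, for small $h$,
$$|u_z(t)-u_{\tilde z}(t)|\le G\,\|y_z-y_{\tilde z}\|_t\qquad(z,\tilde z\in\mathcal X_0,\ t\ge0). \tag{19}$$
Put $q=q_{z-\tilde z}$. For $t\le(2S+N)h$, both $u_z$ and $x_z$ are Lipschitz in $z$, uniformly in $h$. Taylor's formula and (13) give, with $C$ independent of $h$,
$$\|y_z-y_{\tilde z}-q\|_t\le Ct^n\|z-\tilde z\|\le CC_0\,t\,\|q\|_t.$$
In this range of $t$ we therefore have
$$\|y_z-y_{\tilde z}\|_t\ge(1-O(h))\|q\|_t. \tag{20}$$
We check (19) on four intervals.

- For $t<\delta h$, both inputs vanish.
- For $\delta h\le t<Sh$, (17) and (13) bound the left side of (19) by
$$\big[(1-\delta)h^{1-n}+C_\delta C_0(\delta h)^{2-n}\big]\|q\|_t=(1-\delta+O(h))\,G\|q\|_t.$$
Now use (20).
- For $Sh\le t\le(2S+N)h$, (13) and (15) bound it by $C_1C_0(Sh)^{1-n}\|q\|_t\le\frac12G\|q\|_t$. Again use (20).
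- For later $t$, both curves solve the state-feedback equation on $[t-Sh,t]$. Let $V=x_z(t)-x_{\tilde z}(t)$. On that interval their distance is at most $e^{LSh}\|V\|$. Expanding the output difference backwards from $t$ and using (13) and (15) gives
$$\|y_z-y_{\tilde z}\|_t\ge\left(\frac{(Sh)^{n-1}}{C_0}-O(h^n)\right)\|V\|\ge\frac{\gamma\|V\|}{G},$$
uniformly in $t$. The inputs differ by at most $\gamma\|V\|$, so (19) holds.

*5) The controller.* For an arbitrary continuous signal $y$, define
$$\mathcal K[y](t)=\operatorname{sat}\Big(\min_{z\in\mathcal X_0}\big\{u_z(t)+G\|y-y_z\|_t\big\}\Big). \tag{21}$$
The expression in braces is continuous in $z$. The minimum therefore equals an infimum over a countable dense set, and is measurable in $t$. By the triangle inequality, $\mathcal K$ has gain at most $G$. By (19), $\mathcal K[y_z]=u_z$. Hence $x_z$ is the unique closed-loop solution starting at $z$, and part 1 holds with $\Theta=S+N$. ∎

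*Proof of part 2.* The pair of initial states that is hardest to distinguish at time $t$ depends on $t$, through the Chebyshev polynomial. We remove this dependence by averaging over the first $n-1$ coordinates.

Let $\mathcal K$ have gain at most $G$ and worst-case distance $\xi<\infty$, and suppose $S_0h\le T$. For any $z\in\mathbb R^n$, let $u_z$ now denote the closed-loop input from $z$. All error terms below are uniform in $\mathcal K$. Since $f$ is bounded, the output from $z$ equals $q_z+O(h^n)$ on $[0,S_0h]$. As $Gh^n=h$, we obtain
$$|u_z(hs)-u_{\tilde z}(hs)|\le G\|q_{z-\tilde z}\|_{hs}+O(h)\qquad(z,\tilde z\in\mathbb R^n,\ s\le S_0). \tag{22}$$

Fix a fibre $I$, a number $\delta\in(0,1)$, and a closed ball in $\mathcal X_0$ with centre $z^\circ$ and radius $R>0$. For $z\in I$ and $\theta\in\mathbb R^{n-1}$, put
$$z[\theta]=(1-\delta)z+\delta z^\circ+(\theta,0).$$
By convexity, $z[\theta]\in\mathcal X_0$ when $\|\theta\|\le\delta R$. Let $\bar w(s,z)$ be the average of $u_{z[\theta]}(hs)$ over this ball of values of $\theta$. The integrand is continuous in the initial state and measurable in $s$, so it is jointly measurable.

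Apply (14) at $z[\theta]$, which is within $O(\delta)$ of $z$, and average over $\theta$. Since $a$ and $g_0$ are Lipschitz, we find
$$a(z)\left|\int_0^s(\bar w(r,z)-g_0(z))\,dr\right|\le\frac\xi h+C\delta+o(1)\qquad(s\le S_0), \tag{23}$$
where $C$ does not depend on $\delta$.

Now fix $z,\tilde z\in I$ and $s\le S_0$. By the equality case of (13), there is $\theta_*=O(h)$ such that the vector $V=(\theta_*,(1-\delta)(z_n-\tilde z_n))$ satisfies
$$G\|q_V\|_{hs}=(1-\delta)\frac{s^{n-1}}\chi|z_n-\tilde z_n|.$$
For every $\theta$ we have $z[\theta+\theta_*]-\tilde z[\theta]=V$. Apply (22) to these pairs and average over $\theta$. With $\delta$ fixed, translating the ball by $\theta_*$ changes the average of a $\mathcal U$-valued function by $O(h)$. Hence
$$|\bar w(s,z)-\bar w(s,\tilde z)|\le\frac{s^{n-1}}\chi|z_n-\tilde z_n|+O(h).$$
It follows that
$$w(s,z)=\min_{\tilde z\in I}\left\{\bar w(s,\tilde z)+\frac{s^{n-1}}\chi|z_n-\tilde z_n|\right\}$$
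differs from $\bar w$ by $O(h)$. It takes values in $\mathcal U$ and has the Lipschitz constant required of a profile. Continue it by $w=g_0$ for $s>S_0$, which leaves the integral in (12) constant. Then (23) gives $c(I)\le\xi/h+C\delta+o(1)$. Take the infimum over $\mathcal K$, let $h\to0$ and then $\delta\to0$, and finally take the supremum over $I$. ∎

The next lemma shows when the constant is positive, and evaluates it in the affine case.

**Lemma 1.** We have $c_*>0$ if and only if $g_0$ is nonconstant on some fibre. If $I$ is a segment of length $|I|$ on which $a$ is constant and $g_0$ is affine with slope $\beta$, then
$$c(I)=\frac{n-1}{2n}\,a\,|I|\,|\beta|\,(\chi|\beta|)^{1/(n-1)}. \tag{24}$$
□

*Proof.* Take distinct $z,\tilde z\in I$, and put $\Gamma=|g_0(z)-g_0(\tilde z)|$ and $l=|z_n-\tilde z_n|$. Subtracting the two integrals in (12) gives, for all $s\geq0$,
$$c(I)\left(\frac1{a(z)}+\frac1{a(\tilde z)}\right)\ge s\Gamma-\frac{l\,s^n}{n\chi}.$$
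The maximum of the right side is $\frac{n-1}n\Gamma(\chi\Gamma/l)^{1/(n-1)}$, which is positive if $\Gamma>0$. If instead $g_0$ is constant on $I$, the profile $w=g_0$ gives $c(I)=0$.

In the affine case, the endpoints of $I$ give the lower bound in (24). With $z^\circ$ the midpoint of $I$, this bound is attained by
$$w(s,z)=g_0(z^\circ)+\operatorname{sign}(\beta)\min\{|\beta|,s^{n-1}/\chi\}\,(z_n-z_n^\circ).$$
This value lies between $g_0(z^\circ)$ and $g_0(z)$, and hence in $\mathcal U$. ∎

Formula (24) covers the unsaturated law (2) whenever $a$ is independent of $x_n$ and $b$ is affine in $x_n$ on a convex $\mathcal X_0$. To compare Theorem 3 with the HGO, we need the gain of the latter.

**Lemma 2.** Under Assumption 1, the controller (3) has gain $O(\epsilon^{1-n})$. If $g_0$ is nonconstant on the line $\hat x(0)+\mathbb RB$, as it is for (2) with $KB\ne0$, then its least gain has exactly this order. □

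*Proof.* Drive (3) by two signals $y$ and $\tilde y$, and let $DV$ be the difference of the estimates. Then
$$\epsilon\dot V=\Lambda V+\epsilon B\nu+\epsilon^{1-n}\alpha(y-\tilde y),\qquad V(0)=0,$$
with $|\nu|\le(M+\bar a\gamma)\|V\|$. For small $\epsilon$, variation of constants gives $\|V(t)\|\le(2\kappa/\mu)\|\alpha\|\epsilon^{1-n}\|y-\tilde y\|_t$. The inputs differ by at most $\gamma\|V(t)\|$, which proves the upper bound.

For the lower bound, start the plant at two points of the stated line at which $g_0$ differs. In both cases $\eta(0)$ is independent of $\epsilon$. By (7), for a large fixed $s$ and all small $\epsilon$, the inputs at time $s\epsilon$ differ by at least a positive constant. Up to that time the outputs differ by $O(\epsilon^{n-1})$. ∎

At equal gain, $h$ is thus of order $\epsilon$. When Corollary 1 and Theorem 3 both apply, the HGO misses the optimum by a factor of order $\ln(1/\epsilon)$ on finite horizons.

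### C. Recovery of Safety-Invariant Sets

**Theorem 4.** Let Assumption 1 hold.

1. Use the controller (3) with $\epsilon\le1$ and $\omega>L$. Compute $\rho$ from (5) with $\bar\eta=\epsilon^{1-n}\max_{z\in\mathcal X_{\rm safe}}\|z-\hat x(0)\|$. For every $T\in(0,\infty]$, each state whose closed $\rho$-ball lies in $\Delta_T$ belongs to $\tilde\Delta_T$.
2. Let $\mathcal X_0$ be a compact subset of the interior of $\mathcal X_{\rm safe}$ on which $|g_0|<u_{\max}$. For every sufficiently large $G$, the controller (21) satisfies
$$\tilde\Delta_T\cap\mathcal X_0=\Delta_T\cap\mathcal X_0\qquad\text{for all }T\in(0,\infty].$$

□

*Proof.* In the first case, Theorem 1 gives $p(t)\in\Delta_T$ for every $t$. Hence $x(t)=\varphi_t(p(t))\in\mathcal X_{\rm safe}$ up to time $T$.

In the second case, both trajectories move by $O(h)$ during $[0,\Theta h]$. For large $G$, neither can reach the boundary of $\mathcal X_{\rm safe}$ in that time. Afterwards they coincide, by Theorem 3. ∎

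The first statement gives a single verification procedure for finite and infinite horizons:

- Compute $\Delta_T$, or an inner approximation, under state feedback and with the original constraints.
- Evaluate $\rho$ from (5).
- Discard the states within distance $\rho$ of the complement of the computed set.

No Lyapunov function for the plant is needed, and the reachability computation does not have to be repeated when $\epsilon$ changes.

## IV. Computational Example

We revisit the double integrator of [1], with $a=1$, $b=0$, $u_{\max}=1$ and
$$g(x)=\operatorname{sat}(-0.2x_1-0.2x_2),\qquad\alpha_1=\alpha_2=4,\qquad\mathcal X_{\rm safe}=[-4,4]\times[-3,3].$$
We take $\hat x(0)=0$. The numbers below are evaluations of the preceding formulas.

Since $\|e^{\Lambda s}\|\le(1+5s)e^{-2s}$, we may use $\mu=1.5$ and $\kappa=4.1$. The other constants are $M=0$, $\gamma=0.2\sqrt2$, $L=1.29$ and $\bar\eta=5/\epsilon$. Then (5) gives $\rho<0.094$ for $\epsilon=0.01$ and $\rho<0.0121$ for $\epsilon=0.001$, on every horizon. The margins $0.1768$ and $0.022$ reported in [1] shrink $\mathcal X_{\rm safe}$ instead of $\Delta_T$, so the two pairs are not directly comparable.

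Some loss of safety is unavoidable with this observer. Take $x(0)=e^{-4A_K}(4,0)^T\approx(-2.37,2.70)^T$. Its state-feedback trajectory is safe for all time, keeps $|g|\le0.9$, and touches the face $x_1=4$ at $t=4$. Here $j=1$, $\lambda=2$, $\sigma=1$ and $d_0\approx1.065$. By Corollary 1, the leading term of $x_1(4)-4$ is approximately $0.81\,\epsilon\ln(1/\epsilon)$. This state is therefore unsafe under (3) for every sufficiently small $\epsilon$. By Theorem 4, it is safe under (21) at finite gain.

Finally, let $\mathcal X_0=\{x\in\mathcal X_{\rm safe}:|x_1+x_2|\le4.9\}$. Its longest fibres have length $6$, so (24) gives $c_*=0.12$, and
$$\xi_*(G,T)=\frac{0.12+o(1)}{G}\qquad\text{for every }T\in(0,\infty].$$
For small signals the controller (3) is linear. The leading part of its impulse response is $-0.8\,\epsilon^{-2}\frac{d}{dt}(te^{-2t/\epsilon})$, whose $L^1$ norm is $0.8/(e\epsilon)$. The gain of (3) is asymptotically at least this value. At that gain, the optimal worst-case distance over all of $\mathcal X_0$ has leading term $0.15e\,\epsilon\approx0.41\,\epsilon$.

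## V. Conclusions

For systems in normal form satisfying Assumption 1, the effect of a high-gain observer is a displacement of the initial state, with a bound that does not depend on the horizon. For saturated linearising laws, its order $\epsilon\ln(1/\epsilon)$ is in general exact. On a convex body of strictly unsaturated initial states, the least worst-case distance at gain $G$ is $(c_*+o(1))G^{-1/(n-1)}$, and it is approached by controllers whose error vanishes after the initial transient.

As in [1], the model is exact and the output is noise-free. Our infinite-horizon statements use both properties, and cannot be expected to survive persistent perturbations of an unstable loop. The controller (21) also requires a minimisation over $\mathcal X_0$ at each time. We leave open whether a controller of small fixed order can approach the constant $c_*$.
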